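# A Switching-Cost Dichotomy for Reaching Inertial Nash Equilibria in Monotone Multi-Class Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When changing action is costly, agents move only if the gain exceeds the cost, and they come to rest at an inertial Nash equilibrium. We ask when such moves can bring a population close to one. We consider monotone population games with Lipschitz utilities, any finite number of agent classes, $n$ actions per class, and a common matrix of finite switching costs. First, suppose that the costs satisfy the triangle inequality. We give a decentralized algorithm that uses only profitable moves and brings the average gain still available to the agents below $\epsilon$ in $O((L/\epsilon)\log^2(nL/\epsilon))$ steps. Here $L$ bounds the gains and the Lipschitz constant. Over games with arbitrarily many classes, this is optimal up to the logarithmic factor. Second, suppose that the triangle inequality fails, however slightly. We construct an affine, strongly monotone game with a set of states from which no sequence of profitable moves approaches an equilibrium. In one fixed game of this kind, it is undecidable whether an equilibrium can be reached from a given state. The number of classes in these games depends on the costs.

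## I. Introduction

Population games describe many small agents whose utilities depend on how the population is spread over the available actions. Monotone games, also called stable or contractive, are a central model in this theory. They include congestion games and zero-sum interactions. Their Nash equilibria can be computed efficiently and attract many natural adjustment processes [2]–[4].

Gentile, Paccagnan, Ogunsula and Lygeros [1] added a cost $c_{ij}$ for switching from action $i$ to action $j$, and called the resulting rest points *inertial Nash equilibria*. They showed that the associated variational inequality is typically not monotone, and that classical algorithms make agents move against their own interest. They therefore sought a process that uses only profitable moves, stops at inertial equilibria, and needs no coordinator. They proved that such a process converges when the costs are positive and each utility is a non-increasing Lipschitz function of the mass on its own action. They left the rate of convergence open.

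This raises a basic question. Can profitable moves approach an equilibrium in every monotone game, as they can without switching costs? We show that the answer is yes exactly when

$$c_{il}\le c_{ij}+c_{jl}\qquad\text{for all } i,j,l. \tag{1}$$

**Contributions.** Our results concern games with finitely many classes of agents, all facing the same finite costs.

i) Under (1), we give an algorithm that meets the three requirements of [1] and approaches the equilibrium set in every Lipschitz monotone game, at a rate close to $1/k$ (Theorem 1). In the worst case over games and numbers of classes, no sequence of profitable moves beats the rate $1/k$ (Theorem 2).

ii) For every cost matrix violating (1), we construct an affine, strongly monotone game with a set of states that is far from equilibrium and that profitable moves cannot leave (Theorem 3).

iii) For every such matrix, there is a single affine, strongly monotone game in which it is undecidable whether profitable moves lead from a given state to an equilibrium (Theorem 4).

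**Organization.** Section II presents the model and earlier work. Section III contains the algorithm and Section IV the negative results. Section V transfers the latter to a single population and, for Theorem 3, to continuous time. Appendix A states the one external result we use, and Appendix B contains the proofs.

**Notation.** $\mathcal S$ is the unit simplex of $\mathbb R^n$, with $n\ge2$, and $\mathbf e_i$ is the $i$-th unit vector. Classes $\alpha=1,\dots,A$ have masses $\gamma^\alpha>0$ summing to one. For $x,v\in(\mathbb R^n)^A$ we set
$$\langle x,v\rangle=\sum_\alpha\gamma^\alpha (x^\alpha)^\top v^\alpha,\qquad \|x\|=\max_\alpha\|x^\alpha\|_1,\qquad \|v\|_\infty=\max_{\alpha,i}|v_i^\alpha|,$$
so that $|\langle x,v\rangle|\le\|x\|\,\|v\|_\infty$. Inequalities between vectors or matrices are entrywise.

## II. Inertial equilibria and better responses: definitions and examples

### A. Definitions

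A *state* is a point $x\in\mathcal X=\mathcal S^A$, where $x_i^\alpha$ is the share of class $\alpha$ on action $i$. These agents receive utility $u_i^\alpha(x)$. As in [2], utilities may depend on the whole state. The case $A=1$ is the basic model of [1].

**Standing assumption.** The cost matrix $C=(c_{ij})$ satisfies $0\le c_{ij}<\infty$ and $c_{ii}=0$. It need not be symmetric.

The *gain* of the move $i\to j$ in class $\alpha$ is $u_j^\alpha(x)-u_i^\alpha(x)-c_{ij}$. The move is *profitable* if its gain is positive. Set
$$F_i^\alpha(x)=\max_j\big(u_j^\alpha(x)-u_i^\alpha(x)-c_{ij}\big),\qquad G^\alpha(x)=\sum_i x_i^\alpha F_i^\alpha(x),\qquad G(x)=\sum_\alpha\gamma^\alpha G^\alpha(x).$$
Thus $F\ge0$ is the operator introduced in [1], and the *gap* $G$ is the average gain available to an agent.

**Definition 1 (Inertial equilibrium, [1]).** A state $x$ is an *inertial equilibrium* if no agent has a profitable move, that is, if $G(x)=0$.

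**Definition 2 (Better-response sequence).** A *better-response step* replaces each $x^\alpha$ by $x^\alpha+\sum_{i,j}f_{ij}^\alpha(\mathbf e_j-\mathbf e_i)$. Here $f^\alpha_{ij}\ge0$, $\sum_jf_{ij}^\alpha\le x_i^\alpha$, and $f_{ij}^\alpha>0$ only if $i\to j$ is profitable for class $\alpha$ at $x$. A *better-response sequence* is a sequence of states linked by such steps.

These are the runs of the better-response scheme of [1], over all feasible choices of the masses moved.

**Definition 3 (Monotone and regular games).** A game is *monotone* if, for some $\mu\ge0$,
$$\langle x-x',u(x)-u(x')\rangle\le-\mu\|x-x'\|^2\qquad\text{for all }x,x'\in\mathcal X.$$
It is *strongly monotone* if one can take $\mu>0$. It is *$L$-regular* if $\|u(x)-u(x')\|_\infty\le L\|x-x'\|$ and $\|F(x)\|_\infty\le L$ for all $x,x'$.

Every game with Lipschitz utilities is $L$-regular for some $L>0$. Finally, the *defect* of $C$ is
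$$\Delta=\max_{i,j,l}\,(c_{il}-c_{ij}-c_{jl})\ge0.$$
Condition (1) says that $\Delta=0$.

### B. Two examples

**Example 1 (Costs).** Flat fees, sums of exit and entry fees, and shortest-path travel costs have $\Delta=0$. Squared distances between three or more points on a line have $\Delta>0$. So do the costs in the taxi model of [1], which are prohibitive between non-adjacent neighbourhoods.

The next example explains why we measure progress by the gap.

**Example 2 (Convergence to a point can be impossible).** Take two classes of equal mass, $n=2$ and $c_{12}=c_{21}=1/4$. Write $a=x_2^1-1/2$ and $b=x_2^2-1/2$, and let $u^1=(0,-b)$ and $u^2=(0,a)$. This game is monotone and has $\Delta=0$. Its equilibria form the square $|a|,|b|\le1/4$, and its better-response steps are symmetric under quarter turns of the $(a,b)$ plane.

If $a>1/4$ and $b\le1/4$, then $a$ cannot decrease. By symmetry, a sequence that starts outside the square stays outside. Suppose it converges to an equilibrium. By symmetry we may assume that the limit has $a=1/4$ and $-1/4\le b<1/4$. Then $a$ is eventually non-decreasing, so eventually $|a|\le1/4$ and $b$ is constant. The sequence has then entered the square, a contradiction.

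### C. Related work

The convergence theorem of [1] allows arbitrary positive costs but requires separable utilities. Theorem 1 allows arbitrary Lipschitz monotone utilities, and its convergence statement requires (1). Theorem 3 shows that the two restrictions cannot both be dropped.

Without switching costs, convergence in monotone games goes back to Smith [3] and to Hofbauer and Sandholm [4]. Closest to our analysis is Zusai [5], who uses the aggregate gain net of costs as a Lyapunov function in continuous time. His costs are random and do not depend on the origin or the destination of a move. Our Lyapunov function is a smoothed aggregate net gain, and (1) supplies his key property that a switch leaves less room for further gains. Costs to move also appear in proximal methods for potential games and optimization [6], [7], where they are often quasi-distances.

Last-iterate rates of order $1/k$ are known for smooth monotone games [8] and, with logarithmic dependence on $n$, for zero-sum polymatrix games [9]. Those algorithms are not restricted to profitable moves. We borrow the approximation of an implicit step by a few explicit ones from [10], [11], entropic smoothing from [12], and the use of chains in lower bounds from first-order complexity theory, as in [13]. The new element of our algorithm is that it approaches the implicit step from below, so that no move ever has to be undone.

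Known negative results concern uncoupled dynamics [14], the replicator dynamics in general matrix games [15], [16], or best responses in finite games [17]. Theorems 3 and 4 concern strongly monotone games and all better-response sequences, including those chosen by a fully informed coordinator.

## III. A near-optimal better-response algorithm

The algorithm runs in stages $s=0,1,2,\dots$. Stage $s$ uses the parameters
$$\varepsilon=L2^{-s},\quad \lambda=2\ln n+3s+10,\quad \beta=\frac\lambda\varepsilon,\quad \eta=\frac{2^{-s}}{8\lambda},\quad R=\Big\lceil\log_2\frac1\eta\Big\rceil,\quad N=\Big\lceil\frac2\eta\Big\rceil.$$
Let $\hat c_{ij}=c_{ij}+\varepsilon$ for $i\neq j$ and $\hat c_{ii}=0$. Let $\eta_r=\eta(1-2^{-r})$. For $v\in\mathbb R^n$ define the stochastic matrix
$$P_{ij}(v)=\frac{\exp\big(\beta(v_j-v_i-\hat c_{ij})\big)}{\sum_l\exp\big(\beta(v_l-v_i-\hat c_{il})\big)}.$$

> **Algorithm 1.** Stage $s$ consists of $N$ blocks, each made of steps $r=0,\dots,R-1$. In step $r$, every class does the following.
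>
> 1. Observe its current utility vector $v(r)$.
> 2. Form $\Pi(r)=\eta_{r+1}P(v(r))-\eta_rP(v(r-1))$. The second term is absent for $r=0$.
> 3. For each currently profitable move $i\to j$, send a fraction $\Pi_{ij}(r)$ of the agents on $i$ to $j$.

An agent needs only $L$, a step counter, her own switching costs, and the last two utility vectors of her class. She does not observe the state. Nobody moves at an inertial equilibrium.

**Theorem 1 (Convergence rate).** *In every monotone $L$-regular game and from every initial state, Algorithm 1 generates a better-response sequence $x(k)$. There is an absolute constant $K_0$ such that, for every $\epsilon\in(0,L]$,*
$$G(x(k))\le\Delta+\epsilon\qquad\text{for all } k\ge K_0\,\frac L\epsilon\,\ln^2\frac{nL}\epsilon.$$
*If $\Delta=0$, the distance from $x(k)$ to the set of inertial equilibria tends to zero. If in addition the game is strongly monotone, $x(k)$ converges to an inertial equilibrium.*

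The bound does not depend on the number or the masses of the classes. By Example 2, monotonicity alone does not suffice for the last claim.

**Theorem 2 (Lower bound).** *Let $\Delta=0$, $L>0$ and $k\ge0$. There are an affine, monotone, $L$-regular game with costs $C$ and $k+1$ classes, and an initial state, from which every better-response sequence satisfies*
$$G(x(k'))\ge \frac{L}{4(k+1)}\qquad\text{for all }k'\le k.$$

## IV. Costs that violate the triangle inequality

**Theorem 3 (A trap).** *Let $\Delta>0$. There are an affine, strongly monotone game with costs $C$, a non-empty closed set $\mathcal I\subset\mathcal X$ and a number $\epsilon_0>0$ such that $G\ge\epsilon_0$ on $\mathcal I$ and no better-response step leaves $\mathcal I$. This remains true if all moves with gain greater than $-\epsilon_0$ are allowed.*

By the last sentence, the trap survives small perturbations of the utilities and the costs. The game has a unique Nash equilibrium, which the projection algorithm finds. The obstacle lies entirely in the agents' incentives.

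The mechanism is as follows. Suppose $c_{13}>c_{12}+c_{23}$. While $u_3-u_1$ lies between these two numbers, agents can pass from action 1 to action 3 through action 2, but not directly. If action 2 is very sensitive to congestion, its utility can depend on the rest of the state in any affine way without destroying monotonicity. Action 2 then acts as a programmable gate. A ring of such gates keeps the population moving forever, and further gates make it compute.

**Theorem 4 (Undecidability).** *Let $\Delta>0$. There are one affine, strongly monotone game with costs $C$, a number $\epsilon_0>0$, and a decidable set of rational initial states, each of which satisfies exactly one of the following.*

*(a) Some finite better-response sequence from it ends at an inertial equilibrium. The sequence can be chosen to move arbitrarily little mass per step.*

*(b) Every better-response sequence from it has $G(x(k))\ge\epsilon_0$ for all $k$.*

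*No algorithm decides, given such a state, which case holds.*

Theorems 1 and 3 give the announced characterization.

**Corollary 1 (Dichotomy).** *A cost matrix satisfies (1) if and only if, in every Lipschitz monotone game with these costs and any number of classes, every state starts a better-response sequence that approaches the set of inertial equilibria.*

## V. Extensions

**A single population.** The games of Theorems 3 and 4 can be written in the basic model of [1], with a larger cost matrix. Use $nA$ actions $(\alpha,i)$ carrying masses $\gamma^\alpha x_i^\alpha$. Keep the costs $C$ within a class, and charge a prohibitive constant between classes. The total mass of each class is then conserved, so the better-response sequences are unchanged.

Our utilities are affine functions of the shares of actions $2,\dots,n$, and the monotonicity form is negative definite in these variables. Subtract from the utilities of class $\alpha$ the excess of its total mass over $\gamma^\alpha$. This makes the game strongly monotone on the whole simplex and changes nothing along our sequences.

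**Continuous time.** Consider a trajectory of $\dot x^\alpha=\sum_{i,j}x_i^\alpha r^\alpha_{ij}(t)(\mathbf e_j-\mathbf e_i)$. Assume that the rates are non-negative, bounded and measurable, and vanish on moves that are not profitable at $x(t)$. Then the trajectory cannot leave the set $\mathcal I$ of Theorem 3. Indeed, the Euler scheme with rates averaged over each step converges to it uniformly on bounded intervals. For small steps the scheme uses only moves with gain greater than $-\epsilon_0$, and $\mathcal I$ is closed.

## VI. Conclusions

In monotone multi-class games, the triangle inequality separates near-optimal decentralized convergence from undecidable reachability. Three questions remain open. The first is whether the logarithmic factor in Theorem 1 can be removed. The second is how the smallest attainable gap depends on $\Delta$: Theorem 1 bounds it by $\Delta$, while our $\epsilon_0$ is much smaller. The third is which cost matrices admit a trap when the number of classes is fixed in advance.

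## Appendix A. Preliminaries on probabilistic automata

Let $M_1,M_2$ be row-stochastic matrices and $\pi$ a probability vector. For a word $\omega=a_1\cdots a_k$ over $\{1,2\}$, set $\pi_\omega=M_{a_k}^\top\cdots M_{a_1}^\top\pi$.

**Proposition 1 (Rote [18, Thm. 1(d)]).** *There are fixed row-stochastic $28\times28$ matrices $M_1,M_2$ with positive entries for which the following problem is undecidable. Given a rational probability vector $\pi$, is there a non-empty word $\omega$ with $(\pi_\omega)_1>1/28$?*

We call such a word *accepted*. Excluding the empty word is harmless, since it can be tested separately.

## Appendix B. Proofs

### Proof of Theorem 1

Fix a stage. Its parameters satisfy
$$\beta L\eta=\tfrac18,\qquad 2^{-R}\le\eta,\qquad R\le1/\eta,\qquad ne^{-\lambda}\le\eta^2. \tag{2}$$
The last inequality holds because $\lambda\ge10$ gives $\lambda-2\ln\lambda\ge\lambda/2\ge\ln n+s\ln4+\ln64$.

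For a vector $\xi$ and a matrix $B$, let $J(\xi,B)=\sum_{i,j}\xi_iB_{ij}(\mathbf e_j-\mathbf e_i)$. If $B\ge0$ has row sums at most $b$, then $\|J(\xi,B)\|_1\le2b\|\xi\|_1$. We apply $J$, $P$ and $\Pi$ class by class. The proof has three parts.

**1) A block approximates an implicit step.** Number the states of a block $x(0),\dots,x(R)$. Let $v(r)=u(x(r))$, and define $\Pi(r)$ for $0\le r\le R$ by the formula in Algorithm 1. Its row sums equal $\eta2^{-r-1}$.

We show by induction that $\Pi(r)\ge0$. This is clear for $r=0$. If $\Pi(r-1)\ge0$, then $\|x(r)-x(r-1)\|\le2\eta2^{-r}$, so $\|v(r)-v(r-1)\|_\infty\le2L\eta2^{-r}$. Hence
$$P(v(r))\ge e^{-4\beta L\eta2^{-r}}P(v(r-1))\ge(1-2^{-r-1})P(v(r-1)).$$
Since $\eta_{r+1}(1-2^{-r-1})=\eta(1-2^{-r-1})^2\ge\eta_r$, we get $\Pi(r)\ge0$. Thus every step is a better-response step, and $\|x(r)-x(0)\|\le2\eta$ throughout the block.

Write $x=x(0)$, $x^+=x(R)$, $v=u(x)$ and $v^+=u(x^+)$. We claim that
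$$x^+=x+\eta J(x,P(v^+))+\zeta,\qquad\|\zeta\|\le8\eta^2. \tag{3}$$
We have $x^+-x=\sum_{r<R}J(x(r),\tilde\Pi(r))$, where $\tilde\Pi(r)$ keeps only the entries of profitable moves. We make three replacements.

- Replace $\tilde\Pi(r)$ by $\Pi(r)$. If $j\ne i$ and $i\to j$ is not profitable, then $\Pi_{ij}(r)\le\eta P_{ij}(v(r))\le\eta e^{-\lambda}$. By (2), the total error is at most $2Rn\eta e^{-\lambda}\le2\eta^2$.
- Replace $x(r)$ by $x$. The error is at most $\sum_r 2\cdot\eta2^{-r-1}\cdot2\eta\le4\eta^2$. The sum now telescopes to $J(x,\eta_RP(v(R-1)))$.
- Replace $\eta_RP(v(R-1))$ by $\eta P(v^+)$. The difference is at least $\Pi(R)\ge0$ and has row sums $\eta2^{-R}\le\eta^2$. The error is at most $2\eta^2$.

This proves (3).

**2) A block contracts a smoothed gap.** For $v\in\mathbb R^n$ define
$$\phi_i(v)=\frac1\beta\ln\sum_j\exp\big(\beta(v_j-v_i-\hat c_{ij})\big),$$
and let $h(x)=\langle x,\phi(u(x))\rangle$. Each $\phi_i$ is convex and non-negative, with gradient $\sum_jP_{ij}(v)(\mathbf e_j-\mathbf e_i)$. Since $(\ln n)/\beta\le\varepsilon$, we have $\|\phi(u(x))-F(x)\|_\infty\le\varepsilon$. In particular $|h-G|\le\varepsilon$ and $\|\phi(u(x))\|_\infty\le2L$.

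The inflated costs satisfy $\hat c_{il}\le\hat c_{ij}+\hat c_{jl}+\Delta$. Therefore
$$\phi_j(v)+v_j-v_i-\hat c_{ij}\le\phi_i(v)+\Delta,$$
which reads $\phi_j(v)\le\Delta-\beta^{-1}\ln P_{ij}(v)$. A distribution on $n$ points has entropy at most $\ln n$, so
$$\sum_jP_{ij}(v)\phi_j(v)\le\Delta+\varepsilon. \tag{4}$$
As $J(x,P)=P^\top x-x$, relations (3) and (4) give
$$h(x^+)\le(1-\eta)\langle x,\phi(v^+)\rangle+\eta(\Delta+\varepsilon)+16\eta^2L.$$
Convexity, (3) and monotonicity give
$$\langle x,\phi(v^+)\rangle-h(x)\le\langle J(x,P(v^+)),v^+-v\rangle=\frac1\eta\langle x^+-x-\zeta,v^+-v\rangle\le-\frac\mu\eta\|x^+-x\|^2+16\eta^2L.$$
Since $32\eta L=4\varepsilon/\lambda\le\varepsilon$ and $\eta\le1/2$, we conclude that
$$h(x^+)\le(1-\eta)h(x)+\eta(\Delta+2\varepsilon)-\frac\mu{2\eta}\|x^+-x\|^2. \tag{5}$$

**3) Combining the stages.** We show by induction that each stage starts with $G\le\Delta+10\varepsilon$. This holds for $s=0$, because $G\le L=\varepsilon$. If it holds for a stage, then that stage starts with $h\le\Delta+11\varepsilon$. By (5), after $b$ blocks,
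$$G\le\Delta+3\varepsilon+9\varepsilon(1-\eta)^b.$$
For $b=N$ this is at most $\Delta+(3+9e^{-2})\varepsilon\le\Delta+5\varepsilon$, as required for the next stage.

The function $G$ is $3L$-Lipschitz, so within a block it exceeds its initial value by at most $6L\eta\le\varepsilon$. Hence $G\le\Delta+13L2^{-s}$ throughout stage $s$. This stage has $NR=O(2^s(s+\ln n)^2)$ steps. Summing over $s<\lceil\log_2(13L/\epsilon)\rceil$ gives the rate. If $\Delta=0$, then $G(x(k))\to0$, and compactness gives convergence to the equilibrium set.

Finally, let $\Delta=0$ and $\mu>0$. Sum (5) over the blocks of a stage. Using $h\ge0$ and $\eta N\le3$, we get $\sum\|x^+-x\|^2\le34\eta\varepsilon/\mu$. By Cauchy–Schwarz, $\sum\|x^+-x\|\le11\sqrt{\varepsilon/\mu}$. These bounds are summable over the stages, so the block endpoints converge. Displacements within blocks tend to zero, so $x(k)$ converges, and its limit has $G=0$. ∎

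### Proof of Theorem 2

Take $A=k+1$ classes of equal mass, all starting on action 1. Write $z_\alpha=x_2^\alpha$, with $z_0=1$ and $z_{A+1}=0$. Let $u_j^\alpha=c_{1j}+d_j^\alpha$, where
$$d_1^\alpha=0,\qquad d_2^\alpha=\tfrac L4(z_{\alpha-1}-z_{\alpha+1}),\qquad d_j^\alpha=-\tfrac L4\quad(j\ge3).$$
The linear part is skew-symmetric, so the game is monotone. By (1), the gain of $i\to j$ is at most $d^\alpha_j-d^\alpha_i$. Hence the game is $L$-regular, and actions $j\ge3$ are never entered.

The move $1\to2$ has gain $d_2^\alpha$, which is positive only if $z_{\alpha-1}>0$. After $k'$ steps we therefore have $z_\alpha=0$ for all $\alpha>k'$. For $k'\le k$ this gives $z_A=0$, and
$$G\ge\frac L{4A}\sum_{\alpha=1}^A(1-z_\alpha)(z_{\alpha-1}-z_{\alpha+1})=\frac L{4A}(1-z_A)=\frac L{4A}.\qquad∎$$

### The construction shared by Theorems 3 and 4

Relabel the actions so that $\Delta=c_{13}-c_{12}-c_{23}>0$. In each class write $y=x_2$, $z=x_3$ and $o=y+z$, with the class as a subscript. Action 1 always has utility zero. Each action $j\ge4$ has utility $-M-x_j$. The constant $M$ is chosen last, so that every move from $\{1,2,3\}$ to such an action has gain at most $-w$, with $w$ as below. We consider only states supported on actions 1, 2 and 3.

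Choose an integer $m$ so large that
$$w:=\frac{c_{13}+c_{31}}{2m+1/2}\le\frac\Delta{84}.$$
Then $m\ge42$. Let $\delta=1/(8m)$, $p\ge2m+2$ and $K\ge0$. The *clock* consists of $p$ classes of equal mass, indexed by integers $t$ modulo $p$, with utilities
$$u_2^t=c_{12}+wg_t,\qquad u_3^t=c_{13}+w(D_t-m-1),$$
where
$$D_t=\sum_{r=1}^m(z_{t-r}-z_{t+r})-\delta z_t,$$
$$g_t=D_t-m+2+80z_t-\frac3\delta\,(1-z_{t-1}+o_{t-m-1})-b_t-Ky_t.$$
The *brakes* $b_t$ are affine functions of classes outside the clock, with values in $[0,12]$.

We have $D_t\le m$ and $g_t\le D_t-m+82$. The relevant gains in class $t$ are therefore as follows.

| Move | Gain |
|---|---|
| $1\to2$ | $wg_t$ |
| $2\to3$ | at least $\Delta-83w\ge w$ |
| $3\to1$ | $w(1/2-m-D_t)$ |
| $1\to3$ and $3\to2$ | at most $-w$ |

The remaining move $2\to1$ lowers $o_t$ and leaves $z_t$ unchanged.

Call a move *tolerated* if its gain exceeds $-w/8$. Say that *gate $t$ is open* if $g_t>-1/8$, and *closed* otherwise. Under tolerated moves, $o_t$ can increase only if gate $t$ is open, and $z_t$ can decrease only if $D_t<5/8-m$. Moreover, since $2+80\delta+1/8\le3$,
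$$z_t\le\delta\ \text{ and gate $t$ open}\quad\Longrightarrow\quad z_{t-1}>1-\delta,\quad o_{t-m-1}<\delta,\quad b_t<3. \tag{6}$$

We will show that an interval of classes on action 3 travels around the ring. Let $\mathcal I_T$ be the closed set of states satisfying:

- (I1) $z_t\ge1-\delta$ for $T-m<t<T$;
- (I2) $o_t\le\delta$ for $T<t<T-m+p$;
- (I3) $z_T\ge1/4$ or $z_{T-m}\ge1-\delta$.

**Lemma 1 (Invariance).** *Let $x\in\mathcal I_T$. If gate $T+1$ is closed, every step made of tolerated moves ends in $\mathcal I_T$. If it is open, then $b_{T+1}<3$, $x\in\mathcal I_{T+1}$, and gate $T+2$ is closed.*

*Proof.* By (I2) and (6), all gates $t$ with $T+1<t<T-m+p$ are closed. If gate $T+1$ is closed too, (I2) is preserved.

For $T-m<t\le T$ we have $z_{t+m}\le\delta$. Hence $D_t\ge1-m-2\delta\ge5/8-m$, and $z_t$ cannot decrease. If $z_T<1/4$, then $D_{T-m}\ge3/4-m-\delta\ge5/8-m$, so $z_{T-m}$ cannot decrease either. Thus (I1) and (I3) are preserved.

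If gate $T+1$ is open, (6) gives $z_T>1-\delta$, $o_{T-m}<\delta$ and $b_{T+1}<3$. Together with $z_{T+1-m}\ge1-\delta$, this shows that $x\in\mathcal I_{T+1}$. ∎

Let $\kappa=1/\big(8(21/\delta+K)\big)$.

**Lemma 2 (Only a brake can stop the clock).** *If $x\in\mathcal I_T$ and $G^t(x)\le w\kappa$ for every clock class $t$, then $b_T\ge1$ or $b_{T+1}\ge1$.*

*Proof.* The gain of $2\to3$ is at least $w$, so $y_t\le\kappa$ for all $t$. Let $\tau=T$ if $z_T\ge1/4$, and $\tau=T-1$ otherwise. In both cases, (I1)–(I3) give
$$z_\tau\ge\tfrac14\ge z_{\tau+1},\qquad z_t\ge1-\delta\ \ (\tau-m<t<\tau),\qquad o_t\le\delta\ \ (\tau+1<t<\tau-m+p).$$
Modulo $p$, the last range contains $\tau+2,\dots,\tau+m+1$ and $\tau-2m,\dots,\tau-m-1$. We examine three classes in turn.

For class $\tau$, we have $D_\tau\ge(m-1)(1-\delta)-1/4-m\delta\ge m-3/2$. Hence
$$g_\tau\ge-\tfrac32+2+20-6-12-\tfrac18\ge1.$$
Thus $x_1^\tau\le\kappa$, and $1-z_\tau\le2\kappa\le\delta$.

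For class $\tau-m$, it follows that $D_{\tau-m}\le m\delta-m(1-\delta)=1/4-m$. The move $3\to1$ then has gain at least $w/4$. Thus $z_{\tau-m}\le4\kappa$ and $o_{\tau-m}\le5\kappa$.

For class $\tau+1$, we have $D_{\tau+1}\ge m(1-\delta)-m\delta-\delta\ge m-3/8$. Hence
$$g_{\tau+1}\ge2-\tfrac38-(21/\delta+K)\kappa-b_{\tau+1}=\tfrac32-b_{\tau+1}.$$
Since $x_1^{\tau+1}\ge3/4-\kappa\ge1/2$, we also have $g_{\tau+1}\le2\kappa\le1/2$. Therefore $b_{\tau+1}\ge1$. ∎

Let $Z^T$ be the clock configuration in which the classes $T-m<t\le T$ are entirely on action 3 and all others are on action 1. It satisfies (I1)–(I3).

**Lemma 3 (Exact motion).** *Suppose the clock is at $Z^T$. If $b_{T+1}=0$, finitely many arbitrarily small better-response steps of the clock take it to $Z^{T+1}$. If $b_{T+1}\ge2$, no clock agent has a profitable move.*

*Proof.* As long as only class $T+1$ has moved and $y_{T+1}=0$, we have
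$$g_{T+1}=2+(80-\delta)z_{T+1}-b_{T+1}.$$
If $b_{T+1}=0$, we can thus move this class along $1\to2\to3$ in portions of any size. Afterwards $D_{T+1-m}\le-m$, so class $T+1-m$ can move from 3 to 1, again in portions of any size.

If $b_{T+1}\ge2$, then $g_{T+1}\le0$ at $Z^T$. The other classes on action 1 have closed gates by (6). The classes on action 3 have $D_t\ge5/8-m$, as in Lemma 1. ∎

### Proof of Theorem 3

Take the clock alone, with $p=2m+2$ and all brakes zero. Let $\mathcal I=\bigcup_{T=1}^p\mathcal I_T$. By Lemma 1, tolerated moves do not leave $\mathcal I$. By Lemma 2, $G\ge\epsilon_0:=w\kappa/p$ on $\mathcal I$. Note that $\epsilon_0\le w/8$.

It remains to choose $K$. Let a dot denote the difference between the values at two states of $\mathcal X$. Since $u_1=0$,
$$\langle\dot x,\dot u\rangle=\sum_\alpha\gamma^\alpha\Big(\dot y_\alpha\dot u_2^\alpha+\dot z_\alpha\dot u_3^\alpha-\sum_{j\ge4}(\dot x_j^\alpha)^2\Big). \tag{7}$$
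The shares of actions $2,\dots,n$ determine the state. It therefore suffices to make the first two terms a negative definite form in $(\dot y,\dot z)$.

On the subspace $\dot y=0$, the skew-symmetric part of $D_t$ cancels, and the form equals $-(w\delta/p)\sum_t\dot z_t^2$. The parameter $K$ enters only through $-wK\sum_\alpha\gamma^\alpha\dot y_\alpha^2$. By the Schur complement criterion, the form is negative definite for large $K$. ∎

### Proof of Theorem 4

The proof has four parts. We add classes that simulate the automaton of Proposition 1 and can stop the clock only after finding an accepted word.

**1) The game.** Add $Q=144$ classes $q=1,\dots,Q$, called *cells*, and take $p=\max\{2m+2,\,3Q+2\}$. The *value* of cell $q$ is $o_q$. Each cell has a *test* $\ell_q$, which is an affine function of the values of other cells. The table lists the cells in order. Each name also denotes the value of the cell, and $1\le i\le28$, $a\in\{1,2\}$.

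| Cells | Test | Role |
|---|---|---|
| $Y_i$ | $1$ | next vector |
| $E_{a,i}$ | $(M_a^\top X)_i-Y_i$ | checks a transition |
| $X_i$ | $1$ | current vector |
| $E_{0,i}$ | $Y_i-X_i$ | checks the copy |
| $W_a$ | $\frac12-(1-V)-\sum_i(2-E_{a,i}-E_{0,i})$ | all checks for letter $a$ hold |
| $V$ | $W_1+W_2-\frac12$ | the run is valid so far |
| $H$ | $X_1-\frac1{28}-2(1-V)$ | stops the clock |

Multiply all tests by a positive constant so that $|\ell_q|\le1$.

Let $\rho_q$ be the $\ell_1$ distance between the clock vector $(z_t)$ and its value at $Z^{3q}$. That value is a 0–1 vector, so $\rho_q$ is affine on $\mathcal X$. With $\Lambda=2(c_{13}+c_{21}+c_{31}+2w)$, set
$$u_2^q=c_{12}-\Lambda\rho_q+w(\ell_q-Ky_q),\qquad u_3^q=c_{13}-\Lambda\rho_q-wz_q.$$
Substituting into the gains gives the following facts.

- (C1) The move $2\to3$ is always profitable, while $1\to3$ and $3\to2$ never are.
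- (C2) The move $1\to2$ is profitable only if $\ell_q>0$ and $\rho_q<1/2$. It is profitable if $\ell_q>0$ and $\rho_q=y_q=0$.
- (C3) If $\rho_q\ge1/2$, the moves $2\to1$ and $3\to1$ have gain at least $w$. If $\rho_q=0$, the move $3\to1$ is not profitable.

The brakes are $b_{3q-1}=12\,o_q$ for $1\le q\le Q$, together with $b_{3Q+1}=2H$. All other brakes are zero.

Give each clock class mass $\gamma$ and each cell mass $\sigma\gamma$, with total mass one. On the subspace $\dot y=0$, the first two terms of (7) equal $\gamma$ times
$$-w\delta\sum_t\dot z_t^2-\sigma w\sum_q\dot z_q^2-\sigma\Lambda\sum_q\dot z_q\dot\rho_q.$$
We have $\Lambda|\dot z_q\dot\rho_q|\le\frac w2\dot z_q^2+\frac{\Lambda^2p}{2w}\sum_t\dot z_t^2$. The form is therefore negative definite for $\sigma=w^2\delta/(\Lambda^2pQ)$. As in the proof of Theorem 3, a large $K$ makes the game strongly monotone.

The game is now fixed. For a rational probability vector $\pi$, let $x^\pi$ be the state with the clock at $Z^0$, with $X=\pi$ and $V=1$, with all other cell values zero, and with no mass on action 2. We show that $x^\pi$ satisfies (a) if some word is accepted, and (b) otherwise. Proposition 1 then completes the proof.

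**2) An accepted word yields an equilibrium.** Let $\omega$ be accepted. Choose $\theta\in(0,1)$ with $\theta^{2|\omega|}(\pi_\omega)_1>1/28$. We drive the clock around the ring by Lemma 3.

When the clock is at $Z^{3q-2}$, we empty cell $q$ using (C3), which releases the brake $b_{3q-1}$. When it is at $Z^{3q}$ and $\ell_q>0$, facts (C1) and (C2) let us give cell $q$ any value in $[0,1]$, with all of that mass on action 3. All these moves can be made in arbitrarily small portions.

Each lap processes the next letter $a$ of $\omega$. In order, we set
$$Y=\theta M_a^\top X,\qquad E_{a,i}=1,\qquad X=\theta Y,\qquad E_{0,i}=1,\qquad W_a=1,\qquad V=1,$$
and leave the other cells empty. Since $M_a$ has positive entries, each required test is positive when it is used.

In the last lap $X=\theta^{2|\omega|}\pi_\omega$, so at $Z^{3Q}$ we can also set $H=1$. We then empty all other cells by (C3). Now $b_{3Q+1}=2$. By Lemma 3 and (C1)–(C3), no agent has a profitable move.

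**3) Without an accepted word, $H$ stays zero.** Consider any better-response sequence from $x^\pi$. Define its *phase* by $T(-1)=0$ and
$$T(k)=\begin{cases}T(k-1)+1&\text{if gate }T(k-1)+1\text{ is open at }x(k),\\ T(k-1)&\text{otherwise.}\end{cases}$$
By Lemma 1 and induction, $x(k)$ and $x(k+1)$ both lie in $\mathcal I_{T(k)}$.

If $x\in\mathcal I_T$ and $\rho_q<1/2$, then $z_{3q}>1/2>z_{3q+1}$. By (I1) and (I2), this forces
$$T\equiv3q\quad\text{or}\quad T\equiv3q+1\pmod p. \tag{8}$$

The *visit* to cell $q$ in lap $\nu\ge0$ is the interval of times with $T(k)-\nu p\in\{3q-1,3q,3q+1\}$. Visits are disjoint and occur in cyclic order, and none is skipped. Say that a visit *succeeds* if $\ell_q>0$ at some time during it.

By (C2) and (8), a cell's value can increase only in a step taken during a successful visit to it. By Lemma 1, a visit begins with $b_{3q-1}<3$, that is, $o_q<1/4$. Hence, if a cell has value at least $1/4$ at a time outside its visits, then either its latest visit succeeded or it has not yet been visited.

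*Claim.* If the visit to $V$ in lap $\nu$ succeeds, there is a word $\omega$ of length $\nu+1$ such that $X\le\pi_\omega$ from the start of that visit until the next visit to $X_1$ begins.

We argue by induction on $\nu$. Success of the visit to $V$ requires $W_a>1/4$ for some $a$. So the visit to $W_a$ in lap $\nu$ succeeded. When its test was positive, $V$ and all $E_{a,i}$ and $E_{0,i}$ exceeded $1/2$. Hence the visits to all $E_{a,i}$ and $E_{0,i}$ in lap $\nu$ succeeded. Moreover, either $\nu=0$ or the visit to $V$ in lap $\nu-1$ succeeded.

In both cases there is a word $\omega'$ of length $\nu$ with $X\le\pi_{\omega'}$ during the visits to the cells $E_{a,i}$ in lap $\nu$. For $\nu=0$ this follows from the initial condition, and otherwise from the induction hypothesis. When the test of $E_{a,i}$ was positive,
$$Y_i<(M_a^\top X)_i\le(\pi_{\omega'a})_i.$$
The value $Y_i$ cannot increase again in this lap. When the test of $E_{0,i}$ was positive, we therefore had $X_i<Y_i<(\pi_{\omega'a})_i$. The bound on $X_i$ persists until its next visit. This proves the claim with $\omega=\omega'a$.

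Suppose now that a visit to $H$ succeeds. At that time $X_1>1/28$ and $V>1/2$. The visit to $V$ in the same lap has then succeeded, and the claim gives an accepted word. So if no word is accepted, $H=0$ at all times.

**4) If $H=0$, the gap is bounded below.** Let $x\in\mathcal I_T$ have $H=0$, and suppose $G^\alpha(x)\le w\kappa$ for every class. By Lemma 2, $b_T\ge1$ or $b_{T+1}\ge1$. Hence some cell $q$ has $o_q\ge1/12$, with $T\equiv3q-1$ or $T\equiv3q-2\pmod p$. By (8), $\rho_q\ge1/2$. Then (C3) gives $G^q(x)\ge w/12>w\kappa$, a contradiction.

Thus, if no word is accepted, (b) holds with $\epsilon_0=w\kappa\min_\alpha\gamma^\alpha$. This number does not depend on $\pi$. ∎
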